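# Privacy-preserving dual splitting under one lifetime budget, with application to repeated load flattening

Claude

*Autonomous unpublished manuscript*

***Abstract*— A fleet of electric vehicles that flattens the load of a grid solves a new convex program every day, but its members can spend their privacy only once. This article determines the precision that remains achievable. We consider $N$ vehicles, $d$ time slots, $T$ days with bounded targets and a quadratic cost. All the messages a vehicle ever sends must together be $\varepsilon$-locally differentially private, with $\varepsilon\le1$. Let $\nu=N\varepsilon^2$. For large $N$ and $d\ge C\log N$, up to powers of $\log N$, the minimax excess cost is $\min\{1,Td/\nu,\sqrt{d/\nu}\}$ on average over the days and $\min\{1,Td/\nu,\sqrt{d/\nu}+T/\nu\}$ on the worst day. The average error therefore stops growing with a prescribed horizon, and one bit per vehicle, in expectation, suffices for the whole horizon. The upper bounds allow adversarial targets revealed online. The lower bounds allow any interaction and targets known in advance. Privacy covers messages, not metered consumption, and the coordinator's computation can be exponential in $d$.**

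## I. Introduction

The programs studied here couple many agents through the average of their actions, while each agent keeps its constraints secret. Belletti, Le Floch, Moura and Bayen [1] split such a program by duality, perturbed the agents' responses and applied the method to electric vehicles. Their analysis yields an iteration budget, beyond which an eavesdropper's estimates become too accurate. That budget serves one target profile. In their application, however, the surplus to be absorbed changes daily while the drivers stay the same. We ask how long a community can go on optimizing before it has to give up precision or privacy.

Differentially private methods for a single program of this kind appear in [2], [3], where the coordinator is trusted. Without such trust, the relevant notion is local privacy [4], [5], [6]. Dividing the fleet among $T$ days gives an error of about $Td/\nu$, which is vacuous after $\nu/d$ days. Local protocols for evolving data [7] avoid this loss when the tracked statistic rarely changes, which is not the case for a daily optimal price.

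Many queries on the same data can be answered by a trusted curator through private multiplicative weights [8], including convex minimization queries [9]. In the local model, uniform accuracy over a rich class of queries meets the obstruction of [10]. A mean square error of order $\nu^{-1/2}$, independent of the number of queries, is known for *linear queries fixed in advance* [11], [12]. The guarantee of [11] for adaptive queries deteriorates polynomially with their number.

These results do not settle our problem, because the price at which agents must be queried depends on their secrets and on targets not yet announced. For the vehicle model of Section V, with $N$ large and $d\ge C\log N$, we prove the following.

* Up to logarithms, the best average error grows like $Td/\nu$ and then saturates at $\sqrt{d/\nu}$. Any prescribed horizon costs at most the square root of the error of one day.
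* Requiring accuracy on every day adds a term $T/\nu$, again up to logarithms, and this term is necessary.
* The saturation cannot be obtained by first learning the aggregate flexibility of the fleet, in the manner of [13]. A private protocol that stops communicating before it sees the target has worst-case error at least $c/\log^2N$.

We also show that the structure of the constraints matters. For arbitrary convex sets, dividing the budget stays optimal up to a logarithm for $T\le e^{d/16}$.

The algorithms apply dual splitting to a public synthetic fleet and correct that fleet only at the prices actually used. They draw on multiplicative updates [8], [14] and label-efficient prediction [15]. The lower bounds combine known information inequalities [16], [17] with a fleet whose charging decisions compute majorities.

Section II formulates the problem and Section III reduces it to forecasting. Section IV gives the private algorithms, and Section V proves that their rates are optimal for electric vehicles.

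## II. General problem formulation

On $\mathbb R^d$ we use $\langle x,y\rangle=\frac1d\sum_kx_ky_k$ and the associated norm, so costs are measured per slot. The letters $c,C$ denote positive absolute constants. Throughout, $N\ge3$, $0<\varepsilon\le1$, $\nu=N\varepsilon^2$ and $\sigma\in[0,1]$.

Agent $n$ holds a nonempty compact convex subset $\mathcal C_n$ of the unit ball, taken from a public family. On day $t$, a target $o_t$ with $\|o_t\|\le2$ is announced. Write $\bar u=\frac1N\sum_nu_n$.

**Main problem of day $t$:**

$$\min_u\ J_t(u)=\frac12\|o_t-\bar u\|^2+\frac{\sigma}{2N}\sum_{n=1}^N\|u_n\|^2\qquad\text{st } u_n\in\mathcal C_n\ \text{ for all } n. \tag{1}$$

A *protocol* produces a public transcript of targets, public coins and messages. The transcript so far designates the next speaker, whose message depends on its own set, its own coins and that transcript. The message alphabets and the number of messages per day are finite but arbitrary.

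At the end of each day, agent $n$ selects $u_n\in\mathcal C_n$ from the same information. Schedules and physical loads are not part of the transcript. The *excess cost* of the day is $\Delta_t=J_t(u)-\min J_t$, and it lies in $[0,5]$.

In all upper bounds, $o_t$ may be chosen by an adversary who knows every set $\mathcal C_n$ and the transcript of the earlier days.

## III. Distributed optimization

### A. Dual splitting around a forecast

*1) A finite catalogue:* Fix a finite collection $\mathcal Z$ of nonempty compact convex subsets of the unit ball. We require every member of the family to be within Hausdorff distance $1/N$ of some member of $\mathcal Z$. Put

$$H=\max\{1,\log|\mathcal Z|\}.$$

Agent $n$ privately replaces $\mathcal C_n$ by such a nearby $z_n\in\mathcal Z$, and $\sigma$ by $\sigma'=\sigma+1/N$. It projects its final schedule back onto $\mathcal C_n$.

Moving every schedule by at most $1/N$ within the unit ball changes $J_t$ by at most $4/N$. Changing $\sigma$ to $\sigma'$ adds at most $1/(2N)$. If $\Delta'_t$ is the excess cost in the modified problem, then

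$$\Delta_t\le\Delta_t'+9/N. \tag{2}$$

The last term is absorbed by every upper bound below.

*2) Responses to a price:* For $z\in\mathcal Z$ and a probability distribution $p$ on $\mathcal Z$, let

$$u_z(\lambda)=\arg\max_{u\in z}\Big[\langle\lambda,u\rangle-\frac{\sigma'}2\|u\|^2\Big],\qquad U_p(\lambda)=\sum_zp(z)u_z(\lambda).$$

Let $\mu$ be the empirical distribution of $z_1,\dots,z_N$. The true average response is then $U_\mu$.

**Lemma 1:** Fix a day with target $o$. Given forecasts $x_1,\dots,x_K\in\mathbb R^d$, set $\lambda_i=o-x_i$, $y_i=U_\mu(\lambda_i)$ and $\bar y=\frac1K\sum_iy_i$. If every agent applies the mean of its $K$ responses, then

$$\Delta'\le\frac1{2K}\sum_{i=1}^K\big(\|x_i-y_i\|^2-\|y_i-\bar y\|^2\big). \tag{3}$$

*Proof:* Let $r_i$ be the regularization cost of the responses to $\lambda_i$. Every schedule satisfies $\frac12\|o-\bar u\|^2\ge\langle\lambda_i,o-\bar u\rangle-\frac12\|\lambda_i\|^2$. Add the regularization and minimize agent by agent. The optimal value is therefore at least

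$$\langle\lambda_i,o-y_i\rangle-\tfrac12\|\lambda_i\|^2+r_i=\tfrac12\|o-y_i\|^2-\tfrac12\|x_i-y_i\|^2+r_i .$$

By convexity, the applied schedule costs at most

$$\tfrac12\|o-\bar y\|^2+\frac1K\sum_ir_i=\frac1K\sum_i\Big(\tfrac12\|o-y_i\|^2-\tfrac12\|y_i-\bar y\|^2+r_i\Big).$$

Average the first bound over $i$ and subtract. ∎

*3) The price of a synthetic fleet:* For a public distribution $p$, the *model price* is the solution of

$$\lambda=o-U_p(\lambda). \tag{4}$$

It exists and is unique, because (4) is the stationarity condition of the strongly convex dual objective

$$\tfrac12\|\lambda\|^2-\langle\lambda,o\rangle+\sum_zp(z)\max_{u\in z}\big[\langle\lambda,u\rangle-\tfrac{\sigma'}2\|u\|^2\big].$$

This is the dual problem of [1] for the fleet $p$, and solving it requires no message. Its forecast is $x=U_p(\lambda)$. By Lemma 1, the synthetic fleet only needs to resemble the true one at this single price.

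## IV. Privacy preservation

### A. Privacy model

*1) One budget for all days:* For a transcript $\tau$, let $L_n(\tau,\mathcal C)$ be the probability that agent $n$, holding $\mathcal C$, sends its part of $\tau$ when everything else unfolds as in $\tau$. A protocol is *$\varepsilon$-private* if

$$L_n(\tau,\mathcal C)\le e^\varepsilon L_n(\tau,\mathcal C')\qquad\text{for all } n,\tau,\mathcal C,\mathcal C'. \tag{5}$$

This is fully interactive local differential privacy [6], applied to the whole horizon.

It implies a criterion of the kind used in [1]. With the targets and the other agents fixed, the Hammersley–Chapman–Robbins inequality shows that an unbiased estimator of a scalar feature $g(\mathcal C_n)$ has variance at least $(g(\mathcal C_n)-g(\mathcal C'))^2/(e^\varepsilon-1)^2$ for every $\mathcal C'$. This holds however many days are observed.

*2) One-bit polls:* A *poll* of a public function $h:\mathcal Z\to[-1,1]$ selects an agent $n$ uniformly at random. If this is its $j$-th selection, the agent sends a random sign $\xi$ with mean $h(z_n)/a_j$, where

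$$a_j=\coth\frac{\varepsilon}{2j(j+1)}\le\frac{3j(j+1)}\varepsilon .$$

The poll returns $a\xi$, with $a=a_j$. Given the past, its mean is exactly $\mu(h)=\sum_z\mu(z)h(z)$.

The $j$-th answer has likelihood ratio at most $e^{\varepsilon/(j(j+1))}$, and these exponents sum to $\varepsilon$. Hence *every protocol made of polls is $\varepsilon$-private*.

Suppose that polls take place independently, with prescribed probabilities whose sum is at most $N$. The number $X$ of selections of a given agent is then a sum of independent Bernoulli variables with $\mathbb EX\le1$. It follows that

$$\mathbb Ee^X\le e^{e-1},\qquad\text{and so}\qquad\mathbb Ea^2\le C/\varepsilon^2\ \text{ at each poll.} \tag{6}$$

*3) Reporting a response:* We use a public-coin form of the mechanism of [5]. Let $G$ be a standard Gaussian vector for our inner product, so that $\langle G,g\rangle\sim\mathcal N(0,\|g\|^2)$ and $\mathbb E\|G\|^2=d$. A *report* at the price $\lambda$ draws a fresh public $G$, polls

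$$h(z)=\|u_z(\lambda)\|\operatorname{sign}\langle G,u_z(\lambda)\rangle,$$

and returns $v=\sqrt{\pi/2}\,a\,\xi\,G$.

**Lemma 2:** Conditionally on the past and on the selected agent $n$, one has $\mathbb Ev=u_{z_n}(\lambda)$ and $\mathbb E\|v\|^2=\frac\pi2a^2d$. Moreover, for every fixed vector $g$,

$$\mathbb E\exp\langle g,v-\mathbb Ev\rangle\le\exp(\pi a^2\|g\|^2).$$

*Proof:* The mean follows from $\mathbb E[\|u\|\operatorname{sign}\langle G,u\rangle\,G]=\sqrt{2/\pi}\,u$, and the second moment from $|\xi|=1$. The variable $Y=\langle g,v\rangle$ has the same absolute value as a centered Gaussian of variance $\frac\pi2a^2\|g\|^2$. If $Y'$ is an independent copy, convexity gives

$$\mathbb Ee^{Y-\mathbb EY}\le\mathbb E\cosh(Y-Y')\le\mathbb E\cosh(2Y)=\exp(\pi a^2\|g\|^2).\qquad∎$$

### B. Noisy descents

*1) Restarting every day:* The baseline is a stochastic dual descent with averaged responses, in the spirit of [1], [18].

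**Proposition 1:** There is an $\varepsilon$-private protocol with $\mathbb E\Delta_t\le C(Td/\nu)\log N$ for every $t\le T$.

*Proof:* We may assume $T\le N$. Each day, collect $K=\lfloor N/T\rfloor$ reports $v_i$ at the prices $o-x_i$. Here $x_1=0$, and $x_i$ is the mean of $v_1,\dots,v_{i-1}$. By (6) and Lemma 2, $\mathbb E\|v_i\|^2\le V:=Cd/\varepsilon^2$. The right side of (3) equals

$$\Psi(y)=\frac1{2K}\sum_i\big(\|x_i\|^2-2\langle x_i,y_i\rangle\big)+\frac12\|\bar y\|^2 .$$

The identity $\sum_i\|v_i-\bar v\|^2=\sum_i(1-\frac1i)\|v_i-x_i\|^2$ gives

$$\mathbb E\Psi(v)=\frac1{2K}\sum_i\frac{\mathbb E\|v_i-x_i\|^2}{i}\le\frac{2V(1+\log K)}K .$$

Let $\bar u^*$ be the optimal average of the modified problem, which is determined at the start of the day. Optimality gives $\Delta'\ge\frac12\|\bar y-\bar u^*\|^2$. Since the $v_i-y_i$ are martingale differences,

$$\mathbb E[\Psi(y)-\Psi(v)]=\tfrac12\mathbb E\big(\|\bar y\|^2-\|\bar v\|^2\big)\le-\mathbb E\langle\bar y-\bar u^*,\bar v-\bar y\rangle\le\tfrac12\mathbb E\Delta'+\frac VK .$$

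Thus $\mathbb E\Delta'\le CV(1+\log K)/K$. ∎

*2) Incremental descent on the synthetic fleet:* Algorithm 1 carries the distribution $p$ from one day to the next. Its input includes positive weights $w_t$ with sum one, on finitely or infinitely many days.

> **Data:** catalogue $\mathcal Z$, weights $(w_t)$, step $\eta=\varepsilon\sqrt{H/N}$
>
> **Result:** feasible schedules for every day
>
> Start with $p$ uniform on $\mathcal Z$. On day $t$, repeat $K_t=\lceil Nw_t\rceil$ times:
>
> 1. Broadcast the model price $\lambda$ and set $x=U_p(\lambda)$.
> 2. With probability $Nw_t/K_t$, obtain one report $v$ at $\lambda$. Multiply each $p(z)$ by $\exp\big(\eta\langle u_z(\lambda)-x,\,v-x\rangle\big)$ and normalize.
>
> Each agent applies the mean of its responses to the prices of the day.
>
> **Algorithm 1:** Incremental lifetime descent

**Theorem 1:** Algorithm 1 is $\varepsilon$-private, each agent sends one bit in expectation over all days, and

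$$\sum_tw_t\,\mathbb E\Delta_t\le C\sqrt{H/\nu}. \tag{7}$$

*Proof:* The polling probabilities sum to $N$, which gives the bit count. Let $\Phi=\mathrm{KL}(\mu\|p)$. It is nonnegative and initially at most $H$. With $y=U_\mu(\lambda)$ and $u_z=u_z(\lambda)$, an update changes $\Phi$ by

$$-\eta\langle y-x,v-x\rangle+\log\sum_zp(z)e^{\eta\langle u_z-x,\,v-x\rangle}.$$

Condition on the past and on the selected agent $n$. Since $\|u_z-x\|\le2$, Jensen's inequality and Lemma 2 bound the expected logarithm by

$$4\pi a^2\eta^2+\log\sum_zp(z)e^{\eta\langle u_z-x,\,u_{z_n}-x\rangle}\le(4\pi a^2+2)\eta^2 .$$

The last step is Hoeffding's lemma. It applies because the inner product has mean zero under $p$ and ranges over an interval of length at most $4$.

Averaged over $n$, the first term of the change has mean $-\eta\|y-x\|^2$. Index all repetitions by $i$, and let $\pi_i$ be their polling probabilities. Each polling coin is independent of the past, including the current target. Summing and using (6),

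$$\eta\sum_i\pi_i\,\mathbb E\|y_i-x_i\|^2\le H+C\eta^2N/\varepsilon^2 .$$

Lemma 1 gives $\sum_tw_t\Delta'_t\le\frac1{2N}\sum_i\pi_i\|y_i-x_i\|^2$. Substituting the value of $\eta$ and using (2) proves (7). ∎

With $w_t=1/T$, the bound does not depend on $T$. If $T\ge N$, there is a single price broadcast per day and no iteration.

If the horizon is unknown, take $w_t\propto1/(t\log^2(t+1))$. The expected average error of the first $T$ days is then at most $C\log^2(T+1)\sqrt{H/\nu}$, for every $T$.

When all $w_t\le1/N$, the constraints may also be random. Suppose each agent draws its daily set from a fixed private law, independently of the other agents, the past and the day's target. Take for $\mu$ the average of the induced laws on $\mathcal Z$. The potential argument is unchanged, and the realized average response differs from $U_\mu(\lambda)$ by a centered vector of mean square at most $1/N$. So (7) holds against the optimum of each realized day.

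*3) Audited descent:* To protect every single day, Algorithm 2 tests the forecast along random directions before using it. Let $\Lambda=\log N$ and $\omega=4\sqrt\Lambda$. Set

$$\alpha^2=C_2\Lambda^6\Big(\sqrt{H/\nu}+T/\nu\Big),\qquad B=\Big\lceil\frac{C_1\Lambda^5}{\varepsilon^2\alpha^2}\Big\rceil,\qquad R=\lceil3\log_2N\rceil,$$

where $C_1$, and then $C_2$, are large absolute constants.

> **Data:** catalogue $\mathcal Z$, horizon $T$
>
> **Result:** feasible schedules for every day
>
> Start with $p$ uniform on $\mathcal Z$. On each day:
>
> 1. Broadcast the model price $\lambda$ and draw $R$ independent copies of $G$.
> 2. Audit each copy in turn. Let $h(z)$ be $\langle G,u_z(\lambda)\rangle/\omega$ clipped to $[-1,1]$, and let $\hat h$ be the mean of $B$ polls of $h$. If $|\hat h-p(h)|>2\alpha$, multiply $p$ by $e^{\pm\alpha h}$, with the sign of $\hat h-p(h)$, normalize and return to step 1.
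> 3. When all $R$ audits pass, the agents apply their responses to $\lambda$.
>
> If the total number of polls reaches $N$, skip all further audits.
>
> **Algorithm 2:** Audited lifetime descent

**Theorem 2:** Algorithm 2 is $\varepsilon$-private. With probability at least $1-C/N^2$,

$$\max_{t\le T}\Delta_t\le C\Big(\sqrt{H/\nu}+T/\nu\Big)\log^7N .$$

*Proof:* We may assume $\alpha\le1$. Note also that $\alpha\ge N^{-1/2}$.

By (6), with probability $1-O(N^{-3})$, no agent is selected more than $4\Lambda$ times in $N$ polls. Until this fails, every poll is bounded by $C\Lambda^2/\varepsilon$. Apply Azuma's inequality to the stopped sums and take a union bound. With probability $1-O(N^{-2})$, every completed audit satisfies

$$|\hat h-\mu(h)|\le\alpha. \tag{8}$$

Under (8), an update uses the correct sign and has $|\mu(h)-p(h)|>\alpha$. By Hoeffding's lemma, it lowers $\mathrm{KL}(\mu\|p)$ by at least $\alpha^2/2$. There are therefore at most $2H/\alpha^2$ updates, and the number of polls is at most

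$$BR\,(T+2H/\alpha^2)\le N/2$$

for $C_2$ large. In particular, no audit is skipped.

Now consider a price for which $x=U_p(\lambda)$ and $y=U_\mu(\lambda)$ satisfy $\|y-x\|>8\omega\alpha$. With probability at least $0.6$, a direction $G$ has $|\langle G,y-x\rangle|/\omega>4\alpha$. For each $z$, clipping changes $h(z)$ by at most $e^{-\omega^2/2}=N^{-8}$ in expectation. By Markov's inequality, it changes $\mu(h)-p(h)$ by at most $\alpha$ with probability at least $0.9$.

Each direction thus has $|\mu(h)-p(h)|>3\alpha$ with probability at least $1/2$, and under (8) such a direction causes an update. The probability that none of the $R$ directions has this property is at most $N^{-3}$. A union bound over at most $N$ prices shows that, outside an event of probability $O(N^{-2})$, every applied price has $\|y-x\|\le8\omega\alpha$. Lemma 1 with $K=1$ concludes. ∎

Both algorithms enumerate $\mathcal Z$, and their cost per price is polynomial in $|\mathcal Z|$ and the other parameters whenever responses can be computed efficiently. The agents only compute their own responses.

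## V. Application to repeated load flattening

### A. Problem formulation

A *vehicle* is a nonempty set

$$\Big\{u:\ \underline c_k\le u_k\le\overline c_k,\quad \underline e_k\le\sum_{j\le k}u_j\le\overline e_k\quad(1\le k\le d)\Big\},$$

with power bounds in $[-1,1]$ and energy bounds in $[-d,d]$. This describes any number of trips, battery limits and discharging to the grid. A vehicle is *simple* if its constraints are $0\le u_k\le\overline c_k$ with $\overline c_k\in\{0,1\}$, together with a prescribed total energy. This is a special case of the model in [2].

Define the minimax average and worst-day errors

$$A=\inf\,\sup\ \frac1T\sum_{t\le T}\mathbb E\Delta_t,\qquad W=\inf\,\sup\ \max_{t\le T}\mathbb E\Delta_t .$$

The infimum is over $\varepsilon$-private protocols. The supremum is over fleets of $N$ vehicles and over choices of targets.

**Theorem 3:** There are absolute constants $N_0,C_0$ such that the following holds for $N\ge N_0$, $d\ge C_0\log N$, $T\ge1$, $\varepsilon\in(0,1]$ and $\sigma\in[0,1]$. Let

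$$\rho_A=\min\Big\{1,\ \frac{Td}\nu,\ \sqrt{\frac d\nu}\Big\},\qquad\rho_W=\min\Big\{1,\ \frac{Td}\nu,\ \sqrt{\frac d\nu}+\frac T\nu\Big\}.$$

Then

$$\frac{c\,\rho_A}{\log^3N}\le A\le C\rho_A\log N,\qquad\frac{c\,\rho_W}{\log^3N}\le W\le C\rho_W\log^8N .$$

The lower bounds hold even for simple vehicles and a fixed sequence of targets announced in advance.

*Proof of the upper bounds:* We first show that two vehicles whose bounds differ by at most $\delta$ are within Hausdorff distance $d\delta$.

In the partial sums $S_0,\dots,S_d$, the constraints are difference inequalities $S_j-S_i\le l_{ij}$ on a directed graph. Take $S$ feasible for the first vehicle. Let $\operatorname{dist}$ be the shortest path distance for the second vehicle, whose graph has no negative cycle because that vehicle is nonempty. Then

$$S'_j=\min_i\big(S_i+\operatorname{dist}(i,j)\big)$$

satisfies the second system. Shortest paths have at most $d$ edges, so $S_j-d\delta\le S_j'\le S_j$. The increments of $S'$ form a feasible schedule within $d\delta$ of the first in every slot. The claim follows by symmetry.

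Partition the $4d$ bounds into cells of side $1/(dN)$, and keep one vehicle from each cell that contains one. This gives a catalogue with $H\le Cd\log(dN)$. If $d>N$, then $\rho_A=\rho_W=1$ and $\Delta_t\le5$ suffices. Otherwise, take the best of this trivial bound, Proposition 1 and Theorem 1 (for $A$) or Theorem 2 (for $W$). ∎

If the bounds of each vehicle change value in at most $r\ge1$ slots, the same construction gives $H\le Cr\log(dN)$. The catalogue then has polynomial size for fixed $r$, and (7) depends only logarithmically on the time resolution.

### B. Limits of every private protocol

In the fleets below, $N_1=\lfloor N/2\rfloor$ agents have secret sets. The others, called *helpers*, have a fixed public set. We treat the helpers' coins as public coins, so that their schedules are functions of the transcript.

*1) Information in a transcript:* The following is a form of the Fisher information bound of [16].

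**Lemma 3:** Let the secret sets be independent with a common finitely supported law $P$. Let $S_j$ be finitely many centered functions under $P$ such that $\mathbb E_P(\sum_jt_jS_j)^2\le\frac43\sum_jt_j^2$ for all real $t_j$. For an $\varepsilon$-private protocol with fixed targets, define

$$\kappa_{n,j}(\tau)=\frac{\mathbb E_P[L_n(\tau,\cdot)S_j]}{\mathbb E_P[L_n(\tau,\cdot)]}.$$

Then $\mathbb E\kappa_{n,j}=0$ and

$$\sum_j\mathbb E\Big(\sum_{n\le N_1}\kappa_{n,j}\Big)^2=\sum_j\sum_{n\le N_1}\mathbb E\kappa_{n,j}^2\le2\nu .$$

*Proof:* Condition on the public coins. For every fleet, $\sum_\tau\prod_nL_n(\tau,\mathcal C_n)=1$. Multiply this identity by $S_j(\mathcal C_n)$, or by $S_j(\mathcal C_n)S_j(\mathcal C_{n'})$ with $n\ne n'$, and average over the fleet. This gives $\mathbb E\kappa_{n,j}=0$ and $\mathbb E\kappa_{n,j}\kappa_{n',j}=0$.

Next, $\kappa_{n,j}$ is the inner product in $L^2(P)$ of $S_j$ with $L_n/\mathbb E_PL_n-1$. By (5), this last function is bounded by $e^\varepsilon-1$ in absolute value. Bessel's inequality gives $\sum_j\kappa_{n,j}^2\le\frac43(e^\varepsilon-1)^2\le4\varepsilon^2$. Sum over the $N_1\le N/2$ agents. ∎

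*2) A fleet that computes majorities:* Let $1\le K\le N$ be an integer, and let $m\ge3$ be the least odd integer with $2^{m-2}\ge K$. Then $2^m\le16K$. Put $\ell=\lfloor d/(2m+2)\rfloor$. By taking $C_0$ large, we ensure that $\ell$ exceeds any given constant and that $\ell\ge d/(6m)$.

Reserve $2m$ *blocks* of $\ell$ slots, labelled $(i,\pm)$ for $i\le m$. Reserve also $\ell$ *pairs* of slots, labelled $(k,\pm)$ for $k\le\ell$. No vehicle is available in the remaining slots.

* A secret vehicle is described by $s\in\{\pm1\}^m$ and $b\in\{\pm1\}^\ell$. It is available in the blocks $(i,s_i)$ and in the pair slots $(k,b_k)$. It needs energy $\ell(m+1)/2$.
* A helper is available in all the pair slots and needs energy $\ell$.
* A *pattern* $\theta\in\{\pm1\}^m$ defines a target equal to $2$ on the blocks $(i,\theta_i)$, to $-2$ on the other blocks, and to $0$ elsewhere.

All these vehicles are simple. Let $\varphi_\theta(s)=\mathbf 1\{\sum_i\theta_is_i<0\}$.

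**Lemma 4:** Let the secret vehicles be independent with law $P$, and put $Q_{\theta,k}=\mathbb E_P[\varphi_\theta(s)b_k]$. For a day $t$ with pattern $\theta$, there are bounded functions $\hat q_k$ of the transcript, not depending on $P$, such that

$$\mathbb E\Delta_t\ge\frac1{108\,d}\sum_{k\le\ell}\Big(\frac12\mathbb E(\hat q_k-Q_{\theta,k})^2-\frac3N\Big). \tag{9}$$

*Proof:* We improve the applied schedule in two steps.

*Step 1: the secret vehicles.* In a slot $j$, one has $Nd\,\partial J_t/\partial u_{n,j}=\bar u_j+\sigma u_{n,j}-o_j$. This lies in $[-2,0]$, $[0,2]$ or $[2,4]$ when $o_j$ equals $2$, $0$ or $-2$. Moving energy to an available slot with a higher target therefore never raises the cost. Do this as far as possible for each secret vehicle.

If $\varphi_\theta(s)=0$, at least $(m+1)/2$ of its blocks have target $2$, and they absorb all its energy. If $\varphi_\theta(s)=1$, at most $(m-1)/2$ do, so all its $\ell$ pair slots end up full. In both cases it charges exactly $\varphi_\theta(s)$ in each slot $(k,b_k)$.

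*Step 2: the helpers.* Let $\beta=1-N_1/N\in[\frac12,\frac23]$, and let $q_k$ be the empirical mean of $\varphi_\theta(s)b_k$ over the secret vehicles. Their contributions to $\bar u$ in the two slots of pair $k$ have difference $(1-\beta)q_k$. Their sum $g_0$ does not depend on $k$.

Let $g_{n,k}$ and $f_{n,k}$ be the sum and difference of helper $n$ on pair $k$. Write $\bar g_k,\bar f_k$ for their means over the helpers. Up to a constant, the cost is

$$\frac1{4d}\sum_k\Big[(g_0+\beta\bar g_k)^2+\big((1-\beta)q_k+\beta\bar f_k\big)^2+\frac\sigma N\sum_{n\text{ helper}}(g_{n,k}^2+f_{n,k}^2)\Big].$$

Since $\sum_kg_{n,k}=\ell$, convexity shows that $g_{n,k}=1$ minimizes the terms in $g$. The terms in $f$ are minimized by $f_{n,k}=-(1-\beta)q_k/(\beta+\sigma)$. This value lies in $[-1,1]$, so the two choices are jointly feasible.

Define $\hat q_k=-(\beta+\sigma)\bar f_k/(1-\beta)$ from the helpers' actual schedules. Jensen's inequality and completing the square give

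$$\Delta_t\ge\frac{\beta(1-\beta)^2}{4d(\beta+\sigma)}\sum_k(\hat q_k-q_k)^2\ge\frac1{108\,d}\sum_k(\hat q_k-q_k)^2 .$$

Finally, $(\hat q_k-q_k)^2\ge\frac12(\hat q_k-Q_{\theta,k})^2-(q_k-Q_{\theta,k})^2$, and the last square has mean at most $1/N_1\le3/N$. ∎

Different majorities are correlated, but each has a sizeable component in a direction of its own. Fix $K$ distinct patterns with $\theta_1=\theta_2=1$, and define

$$\psi_\theta(s)=s_1\cos\Big(\frac\pi4\sum_{i\ge2}\theta_is_i\Big).$$

**Lemma 5:** For uniform $s$, one has $\mathbb E\psi_\theta\psi_{\theta'}=\frac12\mathbf 1\{\theta=\theta'\}$ and $\mathbb E\varphi_\theta\psi_\theta=-\gamma$, where $\gamma^2\ge1/(8m)$.

*Proof:* By independence of the coordinates,

$$\mathbb E\psi_\theta\psi_{\theta'}=\frac12\prod_{i\ge2}\cos\frac{\pi(\theta_i-\theta_i')}4+\frac12\prod_{i\ge2}\cos\frac{\pi(\theta_i+\theta'_i)}4 .$$

The first product is $\mathbf 1\{\theta=\theta'\}$, and the second vanishes at $i=2$.

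The sum $\sum_{i\ge2}\theta_is_i$ is even, so $\varphi_\theta$ depends on $s_1$ only when this sum is zero. Therefore

$$\gamma=\frac12\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{2\sqrt{2m}}.\qquad∎$$

*3) Lower bound on the average error:* Take $K=\min\{T,\lceil\sqrt{\nu/d}\,\rceil\}$, and let the days cycle through the $K$ patterns.

Draw a table $F=(F_k(s))$ with $\ell2^m$ independent entries, each of density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. This density has Fisher information $4\pi^2$. Given $F$, the secret vehicles are independent. Each has $s$ uniform and, given $s$, independent signs $b_k$ with means $F_k(s)$.

Let $\partial_{\theta,k}$ denote differentiation in the direction that adds $\psi_\theta$ to the row $F_k$. Lemma 5 gives $\partial_{\theta,k}Q_{\theta,k}=-\gamma$. The score of one vehicle in this direction is

$$S_{\theta,k}=\frac{\psi_\theta(s)\,b_k}{1+F_k(s)b_k}.$$

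Given $s$, the factors $b_k/(1+F_k(s)b_k)$ are independent and centered, with variance at most $4/3$. By Lemma 5, the scores satisfy the hypothesis of Lemma 3. The score of the transcript is $\sum_n\kappa_{n,(\theta,k)}$. Its second moments $I_{\theta,k}$, averaged over $F$, therefore sum to at most $2\nu$. The score of the prior has second moment

$$4\pi^2\sum_s\psi_\theta(s)^2=2\pi^22^m\le320K .$$

We now use the van Trees argument [17]. The prior density vanishes on the boundary, so integration by parts gives

$$\mathbb E\big[(\hat q_k-Q_{\theta,k})\cdot(\text{prior score}+\text{transcript score})\big]=-\gamma .$$

The two scores are uncorrelated, since the second is centered given $F$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\hat q_k-Q_{\theta,k})^2\ge\frac{\gamma^2}{320K+I_{\theta,k}} .$$

By convexity, the mean of these bounds over the $K\ell$ indices is at least

$$M=\frac1{8m\big(320K+2\nu/(K\ell)\big)}\ge c\min\Big\{\frac1{mK},\ \frac{K\ell}{m\nu}\Big\}.$$

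We have $K\le\sqrt N+1$, $K/m\ge1/3$ and $\nu\le N$. Hence $M\ge12/N$ when $N_0$ and $C_0$ are large. We also have $1/K\ge\rho_A/2$ and $Kd/\nu\ge\rho_A$, so $M\ge c\rho_A/m^2$.

Each pattern occurs on at least $\lfloor T/K\rfloor\ge T/(2K)$ days. Apply (9) to exactly $\lfloor T/K\rfloor$ days per pattern, and use $\Delta_t\ge0$ on the others. The worst fleet is at least as bad as this random one, so

$$A\ge\frac12\cdot\frac\ell{108\,d}\cdot\frac M4\ge\frac{c\,\rho_A}{\log^3N}.$$

*4) Lower bound on the worst day:* As in hide-and-seek arguments [19], we put all the signal on one unknown day. We show that, for an absolute constant $T_0$,

$$W\ge\frac{c\min\{1,T/\nu\}}{\log^2N}\qquad\text{whenever } T\ge T_0. \tag{10}$$

Take $K=\min\{T,N\}$, and use the $K$ patterns on the first $K$ days. Under the law $P_0$, the vector $s$ is uniform and all the $b_k$ equal one independent uniform sign $b$. Let $P_{\theta,\pm}$ have density $1\pm\delta b\psi_\theta(s)$ with respect to $P_0$, where

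$$\delta^2=\min\Big\{\frac14,\ \frac K{32\nu}\Big\}\ge\frac1{32}\min\Big\{1,\frac T\nu\Big\}.$$

Write $\mathbb P_0$ and $\mathbb P_{\theta,\pm}$ for the corresponding transcript laws. Apply Lemma 3 under $P_0$ with $S_\theta=b\psi_\theta(s)$. The likelihood ratio of $\mathbb P_{\theta,\pm}$ to $\mathbb P_0$ is $\prod_n(1\pm\delta\kappa_{n,\theta})$, and $|\kappa_{n,\theta}|\le1$. Hence

$$\sum_\theta\sum_\pm\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta,\pm})=-\sum_{\theta,n}\mathbb E_0\log(1-\delta^2\kappa_{n,\theta}^2)\le4\delta^2\nu\le K/8 .$$

For some $\theta$, both divergences are at most $1/8$. By Pinsker's inequality, $\mathbb P_{\theta,+}$ and $\mathbb P_{\theta,-}$ are then within total variation distance $1/2$.

Under these two laws, $Q_{\theta,k}=\mp\delta\gamma$ for every $k$. Since $(q-\delta\gamma)^2+(q+\delta\gamma)^2\ge2\delta^2\gamma^2$ for all $q$, the mean square error of any estimator, averaged over the two signs, is at least

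$$\delta^2\gamma^2/2\ge\delta^2/(16m).$$

This exceeds $12/N$ when $T_0$ and $N_0$ are large, because $K/m\to\infty$ as $K\to\infty$. Applying (9) on the day with pattern $\theta$ proves (10).

To finish, note that $W\ge A$ and $\rho_W\le\rho_A+\min\{1,T/\nu\}$. If $T<T_0$, the last term is at most $\sqrt{T_0}\,\rho_A$. If $T\ge T_0$, use (10). In both cases $W\ge c\rho_W/\log^3N$, which completes the proof of Theorem 3. ∎

*5) Learning the fleet in advance:* The same construction shows that communication has to follow the targets.

**Corollary 1:** Under the hypotheses of Theorem 3, consider an $\varepsilon$-private protocol for one day whose messages are all sent before the target is announced. For some fleet of simple vehicles and some target, $\mathbb E\Delta_1\ge c/\log^2N$.

*Proof:* The same transcript can serve $T=N$ days, with the same guarantee on each. Apply (10), taking $N_0\ge T_0$. ∎

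*6) Arbitrary convex constraints:* Some restriction such as the bound on $H$ is needed in Theorem 1.

**Proposition 2:** Let the family consist of all nonempty compact convex subsets of the unit ball. If $N$ and $d$ exceed an absolute constant and $T\le e^{d/16}$, the minimax average error is at least $c\min\{1,Td/\nu\}$.

*Proof:* Use $\ell=\lfloor d/4\rfloor$ pairs and the same helpers. On the other slots, the Gilbert–Varshamov bound provides binary words $\zeta_1,\dots,\zeta_T$ at mutual Hamming distance at least $d/8$.

A secret set is the convex hull of points $V_1,\dots,V_T$. The point $V_t$ equals $\zeta_t$ outside the pairs, $1/8$ in the slots $(k,b_{t,k})$, and $0$ in the other pair slots. The target of day $t$ is $4\zeta_t-2$ outside the pairs and $0$ on them.

Consider $Nd$ times the derivative of $J_t$ when one secret agent moves in a direction $V_t-V_{t'}$. Outside the pairs $\bar u_j\le1/2$, so each slot where the words differ contributes at most $-1/2$. These slots total at most $-d/16$. The pairs contribute at most $2\ell/8\le d/16$. Moving every secret agent to its point $V_t$ therefore does not raise the cost. Step 2 of Lemma 4 then gives (9) with $Q=\mathbb E_Pb_{t,k}/8$.

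Let the signs $b_{t,k}$ be independent, with means drawn from the prior used above. Lemma 3 and the van Trees argument, applied one coordinate at a time, bound the average mean square error below by

$$\frac1{64\big(4\pi^2+2\nu/(T\ell)\big)} .$$

This exceeds $12/N$ for large $N$ and $d$, and (9) gives the claim. ∎

## VI. Conclusion

For electric vehicles with $d\ge C\log N$ time slots, one privacy budget supports any prescribed number of days. Up to logarithms, the best average error saturates at the square root of the single-day error, and a guarantee for every day costs an additional $T/(N\varepsilon^2)$. The iteration budget is avoided by running the dual splitting on a public synthetic fleet and spending the agents' privacy only on correcting it.

The rates are information-theoretic. Whether they can be reached in polynomial time for unrestricted driving patterns remains open, as do the exact powers of the logarithm.
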